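\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath}
\def\rf{\par\noindent\hangindent\parindent}
\newcommand{\head}[1]{\bigskip\begin{center}{\large\bf #1}\end{center}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\lab}[1]{\par\medskip\noindent\underline{#1}\ \ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\begin{center}
{\large\bf HOW FAR CAN THE KABAILA--GIRI BOUND ON MINIMUM COVERAGE AFTER MODEL SELECTION BE LOWERED?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Summary}

\noindent Consider a normal linear regression with $k$ optional regressors and $m$ residual degrees of freedom. Kabaila and Giri bounded from above the minimum coverage probability of the usual $1-\alpha$ confidence interval computed after model selection. Their bound uses only the dimensions of the model and one correlation $\rho$. We ask whether a smaller bound can be built from this information, as $m\to\infty$. For selection by $t$-tests of fixed size it cannot, whatever $k$ is. For Mallows' $C_P$ and adjusted $R^2$ it cannot if $\ln k=o(m)$, and the same holds for AIC and BIC under a further restriction on $k$. For adjusted $R^2$ this exponential threshold is exact. The supremum of the minimum coverage probability over all design matrices and parameters of interest is $2\Phi(zs)-1+o(1)$, where $z$ is the normal critical value, $s^2=(1+\ln w)/w$, and $w\ge1$ solves $w-1-\ln w=2(\ln k)/m$. We also prove a finite sample lower bound of order $(m/k)^{1/3}$ for $\rho=0$ and $k\ge m$. It holds for every selection procedure, and its order is attained by $C_P$ and adjusted $R^2$.

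\bigskip

\noindent{\sl Key words:} Adjusted $R^2$; list decoding; Mallows' criterion; naive confidence interval; rate distortion; residual mean square.

\head{1. Introduction}

A regression with many candidate regressors is usually pruned before it is used. The textbook confidence interval is then computed from the pruned model, with no allowance for the pruning. The minimum coverage probability of this `naive' interval is an infimum over at least as many coefficients as there are candidates, so it is studied mainly through bounds.

Kabaila \& Leeb (2006) found a large sample upper bound, and Kabaila \& Giri (2009) found its finite sample counterpart. Kabaila \& Farchione (2012) compute the minimum itself when the selection consists of one $F$ test. For richer families of models, Bachoc, Leeb \& P\"otscher (2019) estimate minimum coverage probabilities by stochastic search, which again gives approximate upper bounds. A separate literature shows that selection makes the fit look too good and the error variance too small; see Rencher \& Pun (1980), Freedman (1983) and Hong, Kuffner \& Martin (2018). Foster \& Stine (2006) allow for this effect by Bonferroni's inequality. We know of no earlier work that determines how much of the effect is unavoidable, whatever the design matrix. This is what decides whether the bound of Kabaila \& Giri can be lowered.

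The model is
\[
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\]
where the known $n\times p$ matrix $X$ has rank $p<n$. The parameter of interest is $\theta=a^T\beta$, with $a\neq0$, and we call $(X,a)$ the design. The first $q\ge1$ regressors are always retained and the other $k=p-q\ge1$ are optional. Put $m=n-p$. Let $\rho$ be the largest absolute correlation between the least squares estimator of $\theta$ and that of an optional coefficient. For a given selection procedure, let $c(X,a)$ be the infimum over $(\beta,\sigma)$ of the coverage probability of the naive $1-\alpha$ interval.

Kabaila \& Giri prove that $c(X,a)\le U(\rho)$, where $U(\rho)$ is the minimum coverage probability when only the most highly correlated coefficient may be deleted. The smallest bound that uses only $\rho$ and the dimensions is
\[
U^*(\rho)=\sup\{c(X,a):\ (X,a)\text{ has the given values of }n,p,q,\rho\}.
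\]
When $k$ is small compared with $m$, it is easy to come close to $U(\rho)$ by making the other $k-1$ regressors orthogonal to everything else. This fails for larger $k$, because selection among those regressors shrinks the residual mean square. With $2^k$ models to choose from, one might expect every design to suffer once $k$ is comparable with $m$, so that $U^*$ would fall below $U$.

We show that this does not happen. As $m\to\infty$, $U(\rho)-U^*(\rho)\to0$ uniformly in $\rho<1$ for $t$-tests of fixed size with any $k$, and for $C_P$ and adjusted $R^2$ when $\ln k=o(m)$ (Theorem 2). For AIC we also require $k=o(n)$, and for BIC $k(\ln n)^{3/2}=o(n)$. For adjusted $R^2$ we find what happens beyond this range. Theorem 3 gives a new asymptotic upper bound, valid for every design, and shows that it is attained. It follows that $\ln k=o(m)$ is necessary as well as sufficient for this procedure. Theorem 4 looks in the other direction. For $\rho=0$ and $k\ge m$, it shows that $c(X,a)$ can fall to order $(m/k)^{1/3}$ and no further.

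The main difficulty is uniformity in $\beta$. Highly collinear regressors leave little room for overfitting when $\beta=0$, but a suitable $\beta$ turns the submodels into a code book for the noise. Every design admits a code book with roughly $k$ words. We construct a design in which the submodels of a given size supply essentially no more than $k$ words, for any $\beta$. The construction rests on a list decoding property of generic linear codes (Brakensiek, Gopi \& Makam 2023). The constant in Theorem 3 then comes from the random coding and sphere covering arguments for Shannon's Gaussian rate distortion function (Cover \& Thomas 2006, Chapter 10). The versions of these tools that we need are proved in the appendices.

\head{2. Canonical form and two preliminary results}

We measure the response in units of $\sigma$, so that $\sigma=1$. Let $\e_1,\e_2,\dots$ denote standard basis vectors. Choose a $p\times p$ matrix $A$ with $A^TA=X^TX$, let $\hat\beta$ be the least squares estimator, and put
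\[
Z=A\hat\beta,\quad \mu=A\beta,\quad \zeta=Z-\mu,\quad g=(A^T)^{-1}a,\quad u_i=(A^T)^{-1}\e_{q+i}\quad(1\le i\le k).
\]
Rescale $a$ so that $\|g\|=1$. Then $\zeta\sim N(0,I_p)$, $\theta=g^T\mu$, $\hat\beta_{q+i}=u_i^TZ$ and $\rho=\max_i|g^Tu_i|/\|u_i\|$. Any nonsingular $A$ can occur. So a design may be specified by any linearly independent $u_1,\dots,u_k\in\R^p$ and any unit vector $g$. The residual sum of squares $R$ of the full model is $\chi^2_m$ and is independent of $Z$. Put $W=\sqrt{R/m}$.

For $K\subset\{1,\dots,k\}$, let $P_K$ be the orthogonal projection onto the span of $\{u_i:i\in K\}$. Define
\[
V_K=\|P_KZ\|^2,\qquad S_K^2=\frac{R+V_K}{m+|K|},\qquad S_*=\min_K S_K .
\]
When the optional regressors in $K$ are deleted, the residual mean square is $S_K^2$ and the usual interval is
\begin{equation}\label{IK}
I(K)=\Big[\,g^T(Z-P_KZ)\ \pm\ t(m+|K|)\,S_K\,\|g-P_Kg\|\,\Big].
\end{equation}
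Here $t(\nu)$ is the $1-\alpha/2$ quantile of the $t_\nu$ distribution. Write $h(x)=2\Phi(x)-1$, where $\Phi$ is the $N(0,1)$ distribution function, and define $z$ by $h(z)=1-\alpha$. Then $t(\nu)$ decreases to $z$.

A selection procedure is any data-based choice $\tilde K$ of $K$, and the naive interval is $I(\tilde K)$. The procedures of Kabaila \& Giri, each with its cut-off $d$, are as follows.

\lab{Method 1}(AIC, BIC) $\tilde K$ minimizes $n\ln(R+V_K)-2f|K|$, where $f=1$ for AIC and $f=\frac12\ln n$ for BIC. Here $d^2=m(e^{2f/n}-1)$.

\lab{Method 2}(Mallows' $C_P$) $\tilde K$ minimizes $V_K-2W^2|K|$. Here $d=\sqrt2$.

\lab{Method 3}(adjusted $R^2$) $\tilde K$ minimizes $S_K$. Here $d=1$.

\lab{Method 4}($t$-tests with critical value $d$) $\tilde K=\{i:|u_i^TZ|<dW\|u_i\|\}$.

\medskip

Let $(G,H)$ be bivariate normal and independent of $R$, with means $0$ and $\gamma$, unit variances and correlation $\rho<1$. Put $G'=(G-\rho H)/\sqrt{1-\rho^2}$. Corollary 1 and equation (C.2) of Kabaila \& Giri (2009) state that, for Methods 1--4, $c(X,a)$ is at most
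\begin{multline}\label{U}
U(\rho)=\inf_\gamma\Big\{P\big(|H|\ge dW,\ |G|\le t(m)W\big)\\
+P\Big(|H|<dW,\ |G'|\le t(m+1)\sqrt{(R+H^2)/(m+1)}\Big)\Big\}.
\end{multline}

Suppose that $\rho=0$. Then $P_Kg=0$, so $I(K)$ covers $\theta$ if and only if $|g^T\zeta|\le t(m+|K|)S_K$. Also $g^T\zeta$ is independent of $R$ and the $V_K$. Hence, for every selection procedure,
\begin{equation}\label{basic}
P\big(\theta\in I(\tilde K)\big)\ \ge\ E\,h(zS_*)\qquad\text{when }\rho=0 .
\end{equation}

The first preliminary result concerns hyperplanes with generic directions and arbitrary positions.

\stmt{Lemma 1.} Suppose that the $kr$ coordinates of $b_1,\dots,b_k\in\R^r$ are algebraically independent over the rationals. For every $y\in\R^k$, at most $k$ points $x\in\R^r$ satisfy $r+1$ or more of the equations $b_i^Tx=y_i$.

\medskip

\noindent This lemma is not new. It is a case of the optimal list decodability of generic codes (Brakensiek, Gopi \& Makam 2023), and is closely related to Whiteley's (1989) theorem on parallel redrawings. Appendix A gives a short direct proof.

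For $\lambda\ge0$, let $w\ge1$ solve $w-1-\ln w=2\lambda$, and define $s(\lambda)>0$ by
\begin{equation}\label{s}
s(\lambda)^2=\frac{1+\ln w}{w}=\min_{y>0}\frac{1+ye^{-2\lambda/y}}{1+y}.
\end{equation}
To verify the second equality, substitute $x=2\lambda/y$ in the tangent inequality $e^{-x}\ge(1+\ln w-x)/w$, which is an equality at $x=\ln w$. The function $s$ is continuous and strictly decreasing, with $s(0)=1$ and $s(\infty)=0$.

From now on,
\[
\lambda=(\ln k)/m .
\]
Unless stated otherwise, limits are taken with $\alpha$ fixed along an arbitrary sequence of dimensions $(n,p,q)$ with $m\to\infty$. The second preliminary result identifies $s(\lambda)$ as the shrinkage of the residual standard deviation that no design can prevent.

\stmt{Theorem 1.} (a) There are linearly independent $u_1,\dots,u_k$ in the span of $\e_1,\dots,\e_k$, depending only on $m$ and $k$, such that for every $\eta>0$
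\[
\sup_\mu P\big(S_*<s(\lambda)-\eta\big)\to0 .
\]
(b) For every sequence of designs and every $\eta>0$,
\[
\inf_\mu P\big(S_*>s(\lambda)+\eta\big)\to0 .
\]

\noindent See Appendix B for the proof. The vectors in (a) are
\begin{equation}\label{graded}
u_i=\sum_{l=1}^k \delta^{\,l}\,b_{il}\,\e_l\qquad(1\le i\le k),
\end{equation}
where the $b_{il}$ are algebraically independent and $\delta>0$ is sufficiently small. Independent draws from a continuous distribution provide such $b_{il}$ with probability one.

\head{3. The smallest upper bound on the minimum coverage probability}

We first give conditions under which the bound $U$ cannot be lowered.

\stmt{Theorem 2.} Suppose that $m\to\infty$ and that one of the following holds.

\lab{Case 1}Selection is by $t$-tests and $d$ is bounded. There is no condition on $k$.

\lab{Case 2}Selection is by $C_P$ or adjusted $R^2$, and $\ln k=o(m)$.

\lab{Case 3}Selection is by AIC or BIC, $\ln k=o(m)$ and $kf^{3/2}=o(n)$.

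\medskip

\noindent Then $\sup_{0\le\rho<1}\{U(\rho)-U^*(\rho)\}\to0$.

\medskip

\noindent Appendix C contains the proof. The next theorem covers all rates of growth of $k$.

\stmt{Theorem 3.} Suppose that $m\to\infty$.

\noindent(a) For selection by adjusted $R^2$,
\[
\sup_{(X,a)}c(X,a)=2\Phi\big(z\,s(\lambda)\big)-1+o(1),
\]
where the supremum is over all designs of the given dimensions, with any $\rho$.

\noindent(b) There are designs with $\rho=0$ for which $c(X,a)\ge2\Phi(z\,s(\lambda))-1-o(1)$, uniformly over all selection procedures.

\medskip

\noindent The proof is given in Appendix D. When $\ln k=o(m)$, part (b) provides designs on which the naive interval is asymptotically valid however the model is chosen from the $2^k$ candidates.

At $\rho=0$ we have $G'=G$, so \eqref{U} gives $U(0)\ge E\,h\big(z\sqrt{R/(m+1)}\big)\to1-\alpha$. Since $s(\lambda)<1$ for $\lambda>0$, Theorems 2 and 3 together locate the threshold.

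\stmt{Corollary 1.} For selection by adjusted $R^2$ and $m\to\infty$,
\[
\sup_{0\le\rho<1}\{U(\rho)-U^*(\rho)\}\to0\quad\text{if and only if}\quad\ln k=o(m).
\]
If $(\ln k)/m\to\infty$, then $c(X,a)\to0$ uniformly over all designs.

\head{4. A finite sample lower bound}

A bound that cannot be lowered for all designs may still be far from the truth for some of them. For $\rho=0$, the following theorem says how far.

\stmt{Theorem 4.} There are positive constants $c_1$ and $c_2$, depending only on $\alpha$, such that the following hold whenever $k\ge m\ge1$.

\noindent(a) Every design with $\rho=0$ and every selection procedure satisfy $c(X,a)\ge c_1(m/k)^{1/3}$.

\noindent(b) For each of $C_P$ and adjusted $R^2$, some design with $\rho=0$ satisfies $c(X,a)\le c_2(m/k)^{1/3}$. For adjusted $R^2$, one may take $g,u_1,\dots,u_k$ orthonormal.

\medskip

\noindent See Appendix E for the proof. As an example, take adjusted $R^2$ and $k=m^2$. The minimum coverage probability has order $m^{-1/3}$ for the orthonormal design, and tends to $1-\alpha$ for the design of Theorem 3(b). These two designs have the same $n$, $p$, $q$ and $\rho$.

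\head{5. Numerical illustration}

We compare these two designs for adjusted $R^2$. Take $u_i=\e_i$, $g=\e_{k+1}$ and $\beta=0$. Then $S_*\le s$ if and only if $R-ms^2\le\sum_{i\le k}(s^2-Z_i^2)_+$. If $k/m\to\kappa$, the law of large numbers shows that $S_*$ converges in probability to the root $s$ of
\[
1-s^2=\kappa\,E(s^2-Z_1^2)_+ .
\]
The coverage probability then tends to $h(zs)$. For $1-\alpha=0.95$, the table shows how large $k$ must be to produce a given limit.

\begin{center}
\begin{tabular}{cccc}
\hline
$s$ & coverage $h(zs)$ & $k/m$ & $(\ln k)/m$\\
 & & (orthonormal, $\beta=0$) & (best design, worst $\beta$)\\
\hline
0.9 & 0.922 & 0.53 & 0.21\\
0.7 & 0.830 & 2.93 & 1.41\\
0.5 & 0.673 & 11.6 & 5.54\\
\hline
\end{tabular}
\end{center}

\noindent About $3m$ optional regressors reduce the coverage to 0.83 in the orthonormal design. About $e^{1.41m}$ are needed to force the same loss on every design.

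\head{6. Conclusion}

The bound of Kabaila \& Giri discards all but one of the optional regressors. Under the conditions of Theorem 2, this costs nothing asymptotically among bounds based on $\rho$ and the dimensions, so a better bound must use other features of the design. For adjusted $R^2$, the number of regressors alone first lowers the bound when it is exponential in $m$. The designs \eqref{graded} are extremely ill-conditioned. They serve to settle what can be proved for all designs, and are not proposed for use.

We have not determined $U^*(\rho)$ for $C_P$, AIC or BIC outside the conditions of Theorem 2, beyond the lower bound at $\rho=0$ in Theorem 3(b). For adjusted $R^2$, its value remains open when $\rho>0$ and $\lambda$ has a finite positive limit.

\head{Appendix A: Proof of Lemma 1}

Let $x_1,\dots,x_N$ be distinct points such that $b_i^Tx_\nu=y_i$ for $i\in K_\nu$, where $|K_\nu|=r+1$. Let $\Omega$ be the space of real arrays $(\omega_{\nu i})$ that vanish for $i\notin K_\nu$ and satisfy
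\begin{equation}\label{stress}\tag{A.1}
\sum_i\omega_{\nu i}b_i=0\ \text{ for each }\nu,\qquad \sum_\nu\omega_{\nu i}=0\ \text{ for each }i.
\end{equation}
Counting unknowns and equations gives $\dim\Omega\ge N(r+1)-Nr-k=N-k$. It is therefore enough to show that $\Omega=\{0\}$. As in arguments with stresses in rigidity theory, we differentiate the configuration.

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the coordinates of the $b_i$, the $x_\nu$ and $y$. Fix a pair $(j,l)$. There is a derivation $\partial$ of $\mathbb F$ (an additive map obeying the product rule) with $\partial b_{jl}=1$ that annihilates all other coordinates of the $b_i$. To obtain it, extend these coordinates to a transcendence basis and take the partial derivative with respect to $b_{jl}$. This extends to $\mathbb F$, because derivations extend to algebraic extensions in characteristic zero. Applying $\partial$ to $b_i^Tx_\nu=y_i$ gives
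\[
(\partial b_i)^Tx_\nu+b_i^T\partial x_\nu-\partial y_i=0\qquad(i\in K_\nu).
\]
Take $\omega\in\Omega$, multiply by $\omega_{\nu i}$ and sum over $\nu$ and $i$. By \eqref{stress}, the second and third terms contribute zero, leaving $\sum_\nu\omega_{\nu j}x_{\nu l}=0$.

This holds for all $j$ and $l$, so the array $(x_{\nu l}\,\omega_{\nu i})$ also lies in $\Omega$. By iteration and linearity, $(\pi(x_\nu)\omega_{\nu i})\in\Omega$ for every polynomial $\pi$. Choose $\pi$ equal to 1 at one point $x_\nu$ and 0 at the others. The second condition in \eqref{stress} then gives $\omega_{\nu i}=0$ for all $i$. Hence $\Omega=\{0\}$.

\head{Appendix B: Proof of Theorem 1}

Parts 1 and 2 establish (a), and Part 3 establishes (b). For (a) only the first $k$ coordinates matter, so we work in $\R^k$. Write $x^{(r)}$ for the vector of the first $r$ coordinates of $x$, and put $M=m\sqrt k$.

\lab{Part 1}Define $u_i$ by \eqref{graded}, with $\delta\le1$, and put $b_i=(b_{i1},\dots,b_{ik})^T$. Algebraic independence gives $\det(b_{il})\ne0$, so the $u_i$ are linearly independent. For $1\le r<k$, let ${\cal X}_r$ be the set of $x\in\R^k$ with $\|x\|\le2M$ that satisfy at least $r+1$ of the equations $u_i^Tx=-u_i^T\mu$. We claim that, for all $\delta$ below a positive number that does not depend on $\mu$ or $r$,
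\begin{equation}\label{claim}\tag{B.1}
\text{any }x_0,\dots,x_k\in{\cal X}_r\text{ include a pair with }\|x_\nu^{(r)}-x_{\nu'}^{(r)}\|\le1,\ \nu\ne\nu' .
\end{equation}

Let $K_\nu$ index $r+1$ equations satisfied by $x_\nu$. Put $\xi_\nu=(\delta^{\,l-r}x_{\nu l})_{l\le r}\in\R^r$ and $y_i=-\delta^{-r}u_i^T\mu$. For $i\in K_\nu$,
\[
\big|\xi_\nu^Tb_i^{(r)}-y_i\big|=\Big|\sum_{l>r}\delta^{\,l-r}b_{il}x_{\nu l}\Big|\le2M\delta\max_i\|b_i\| .
\]
Let $L$ be the linear map that sends $(\xi_0,\dots,\xi_k,y)$ to the array $(\xi_\nu^Tb_i^{(r)}-y_i)$, indexed by $\nu$ and $i\in K_\nu$. Like any linear map in finite dimensions, it satisfies $\text{dist}(v,\ker L)\le C_L\|Lv\|_\infty$ for all $v$ and some constant $C_L$. The map is determined by $r,K_0,\dots,K_k$ and the $b_{il}$. So only finitely many maps arise, and they do not involve $\delta$ or $\mu$.

Choose $\delta$ so that $2M\delta\max_i\|b_i\|\max_LC_L\le1/2$. Then some $(\xi_0',\dots,\xi_k',y')\in\ker L$ has $\|\xi'_\nu-\xi_\nu\|\le1/2$ for all $\nu$. By Lemma 1, two of the $k+1$ points $\xi'_\nu$ coincide. The corresponding $\xi_\nu$ are at most 1 apart. Since $\delta^{\,l-r}\ge1$ for $l\le r$, this proves \eqref{claim}.

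Let ${\cal C}_r$ be a maximal subset of $\{x^{(r)}:x\in{\cal X}_r\}$ whose points are more than 1 apart. It depends on $\mu$ but is not random, and by \eqref{claim} it has at most $k$ points. By maximality, $x^{(r)}$ is within distance 1 of ${\cal C}_r$ for every $x\in{\cal X}_r$.

Now let $|K|=r+1$ and $\|\zeta\|\le M$. The point $x=\zeta-P_KZ$ satisfies $u_i^Tx=-u_i^T\mu$ for $i\in K$, and $\|\zeta-x\|=\sqrt{V_K}$. If $\sqrt{V_K}\le M$, then $x\in{\cal X}_r$. Therefore
\begin{equation}\label{list}\tag{B.2}
\sqrt{V_K}\ \ge\ \min\big\{M,\ \text{dist}(\zeta^{(r)},{\cal C}_r)-1\big\},
\end{equation}
where the distance to the empty set is infinite.

\lab{Part 2}Fix $\epsilon\in(0,1)$ and put $\Delta_r=e^{-2\epsilon}k^{-2/r}$. A ball of radius $\sqrt{r\Delta_r}$ in $\R^r$ has volume at most $(2\pi e\Delta_r)^{r/2}$. Where $\|\zeta^{(r)}\|^2\ge(1-\epsilon)r$, the density of $\zeta^{(r)}$ is at most $(2\pi)^{-r/2}e^{-(1-\epsilon)r/2}$. Using also $P(\chi^2_r<(1-\epsilon)r)\le e^{-\epsilon^2r/4}$, we obtain
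\[
P\big(\text{dist}(\zeta^{(r)},{\cal C}_r)^2\le r\Delta_r\big)\le k\Delta_r^{r/2}e^{\epsilon r/2}+e^{-\epsilon^2r/4}=e^{-\epsilon r/2}+e^{-\epsilon^2r/4}.
\]
The sum of the right-hand side over all $r\ge\epsilon m$ tends to 0. Moreover, $P(\|\zeta\|>M)\le m^{-2}$ and $P(R<e^{-2\epsilon}m)\to0$. None of these bounds involves $\mu$ or $k$. Suppose that none of these events occurs.

Let $r=|K|-1$. If $r\ge\epsilon m$, then \eqref{list} gives $\sqrt{V_K}\ge\sqrt{r\Delta_r}-1$, and so $V_K\ge r\Delta_r-2\sqrt r$. By \eqref{s} with $y=r/m$,
\[
S_K^2\ \ge\ \frac{e^{-2\epsilon}(m+rk^{-2/r})-2\sqrt r}{m+r+1}\ \ge\ e^{-2\epsilon}\frac{m}{m+1}\,s(\lambda)^2-\frac1{\sqrt m}.
\]
If $r<\epsilon m$, then $S_K^2\ge e^{-2\epsilon}m/(m+\epsilon m+1)$. Thus $S_*^2\ge e^{-3\epsilon}s(\lambda)^2-o(1)$. As $\epsilon$ is arbitrary, (a) follows.

\lab{Part 3}Passing to subsequences, we may assume that $\lambda\to\lambda_0\in[0,\infty]$. If $\lambda_0=0$, then (b) follows from $S_*\le W$. Otherwise fix $\lambda_1\in(0,\lambda_0)$ with $s(\lambda_1)<s(\lambda_0)+\eta/2$. Let $y$ attain the minimum in \eqref{s} for $\lambda_1$, and put
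\[
\Delta=e^{-2\lambda_1/y},\qquad j=\lceil ym\rceil,\qquad N=\lfloor k/j\rfloor .
\]
Take disjoint sets $K_1,\dots,K_N$ of size $j$. Since the $u_i$ are linearly independent, the numbers $u_i^T\mu$ can be prescribed freely. The same is then true of the vectors $P_{K_\nu}\mu$, each within its own subspace. Choose $\mu$ at random, independently of $(\zeta,R)$, so that these vectors are independent with distributions $N(0,(1-\Delta)P_{K_\nu})$.

Put $\zeta_{[\nu]}=P_{K_\nu}\zeta$, and call $\nu$ typical if $\big|\|\zeta_{[\nu]}\|^2-j\big|\le j^{3/4}$. By the Chebyshev and Markov inequalities, at least $N/2$ indices are typical with probability at least $1-4j^{-1/2}$.

Condition on $\zeta$. The vectors $P_{K_\nu}Z$ are now independent. In orthonormal coordinates, the $\nu$th has the density $\varphi_1$ of $N(\zeta_{[\nu]},(1-\Delta)I_j)$. Let $\varphi_2$ be the density of $N(\Delta\zeta_{[\nu]},\Delta(1-\Delta)I_j)$. Expanding the squares gives
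\[
\frac{\varphi_1(v)}{\varphi_2(v)}=\Delta^{j/2}\exp\Big(\frac{\|v\|^2}{2\Delta}-\frac{\|\zeta_{[\nu]}\|^2}{2}\Big).
\]
Let $\nu$ be typical. Under $\varphi_2$, the variable $\|v\|^2/\Delta$ has mean within $j^{3/4}$ of $j$ and variance $O(j)$. For large $m$ it therefore lies within $2j^{3/4}$ of $j$ with probability at least $1/2$. Integrating the density ratio over this event gives
\[
P\big(V_{K_\nu}\le\Delta(j+2j^{3/4})\ \big|\ \zeta\big)\ \ge\ \tfrac12\Delta^{j/2}e^{-3j^{3/4}/2}=e^{-\lambda_1m-o(m)} .
\]
Since $\lambda_1<\lambda_0$, we have $Ne^{-\lambda_1m-o(m)}\to\infty$. By conditional independence, the displayed event occurs for some $\nu$ with probability tending to 1. Hence
\[
S_*^2\le\frac{1+y\Delta}{1+y}+o_P(1)=s(\lambda_1)^2+o_P(1).
\]
So the average of $P(S_*>s(\lambda)+\eta)$ over the random $\mu$ tends to 0, and so does its infimum.

\head{Appendix C: Proof of Theorem 2}

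Since $U^*\le U$, it suffices to find designs with $c(X,a)\ge U(\rho)-o(1)$. All $o(1)$ and $o_P(1)$ terms in this appendix are uniform in $\rho$ and $\mu$.

\lab{Part 1}Take $u_1,\dots,u_{k-1}$ from Theorem 1(a), with $k-1$ in place of $k$ (there are none if $k=1$). Put
\[
u_k=\e_k,\qquad g=\rho\,\e_k+\sqrt{1-\rho^2}\,\e_{k+1}.
\]
The largest absolute correlation is $\rho$. The variables $G=g^T\zeta$ and $H=Z_k$ have the distribution used in \eqref{U}, with $\gamma=\mu_k$. By \eqref{IK}, $I(K)$ covers $\theta$ if and only if
\begin{equation}\label{cover}\tag{C.1}
|G|\le t(m+|K|)S_K\ \text{ when }k\notin K,\qquad |G'|\le t(m+|K|)S_K\ \text{ when }k\in K .
\end{equation}
For $K$ not containing $k$,
\begin{equation}\label{add}\tag{C.2}
V_{K\cup\{k\}}=V_K+H^2,\qquad S^2_{K\cup\{k\}}\ge\frac m{m+1}S_K^2 .
\end{equation}
Write $J=\tilde K\setminus\{k\}$.

\lab{Part 2}We show that $S_{\tilde K}\ge1-o_P(1)$. In Cases 2 and 3, $\lambda\to0$, so Theorem 1(a) and \eqref{add} give the stronger statement $S_*\ge1-o_P(1)$.

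In Case 4 we decrease $\delta$ further. Put $\gamma_i=u_i^T\mu/\|u_i\|$, let $\iota_i$ be the sign of $b_{i1}$, and define
\[
J_0=\{i<k:\ |\gamma_i+\iota_i\zeta_1|<dW\}.
\]
As $\delta\to0$ with $m$ and $k$ fixed, $u_i/\|u_i\|\to\iota_i\e_1$. The difference between $u_i^TZ/\|u_i\|$ and $\gamma_i+\iota_i\zeta_1$ does not involve $\mu$, and it tends to 0 in probability. Also $\zeta_1$ has a bounded density and is independent of $W$. So we can choose $\delta$ with $P(J\ne J_0)\le1/m$ for all $\mu$.

Condition on $(\zeta_1,R)$, which determines $J_0$. The span of $\{u_i:i\in J_0\}$ contains a subspace of dimension at least $|J_0|-1$ orthogonal to $\e_1$. Thus $V_{J_0}$ is stochastically at least $\chi^2_{|J_0|-1}$, interpreted as 0 if $|J_0|\le1$. By Chebyshev's inequality, for every $\epsilon>0$,
\[
P\big(V_{J_0}<|J_0|-1-\epsilon(m+|J_0|)\big)\le\frac2{\epsilon^2m}.
\]
Hence $S_{J_0}\ge1-o_P(1)$, and \eqref{add} gives the same bound for $S_{\tilde K}$.

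\lab{Part 3}We find a random variable $D=d+o_P(1)$ such that $|H|\le D$ when $k\in\tilde K$ and $|H|\ge D$ otherwise. In every case $d^2/m\to0$, so $dW=d+o_P(1)$.

For $t$-tests take $D=dW$. By \eqref{add}, the same choice works for $C_P$.

For adjusted $R^2$ take $D=S_*$. Indeed $S^2_{J\cup\{k\}}$ is a weighted mean of $S_J^2$ and $H^2$, and $S_*$ is the smaller of $S_J$ and $S_{J\cup\{k\}}$. This gives the two inequalities for $|H|$, and $1-o_P(1)\le S_*\le W$ by Part 2.

For AIC and BIC, comparing $J$ with $J\cup\{k\}$ shows that we may take $D=d\sqrt{(R+V_J)/m}$. Comparing $\tilde K$ with $\emptyset$ gives $R+V_J\le Re^{2fk/n}$. Thus $dW\le D\le dWe^{fk/n}$. Since $d=O(\sqrt f)$ and $kf^{3/2}=o(n)$, we have $D=d+o_P(1)$.

\lab{Part 4}Define
\[
F(\rho,\gamma)=P(|H|\ge d,\ |G|\le z)+P(|H|<d,\ |G'|\le z).
\]
Each of $G$, $G'$ and $H$ is normal with variance 1, and so has density bounded by 1. By \eqref{cover} and Parts 2 and 3, the coverage probability of $I(\tilde K)$ is at least $F(\rho,\gamma)-o(1)$.

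In \eqref{U}, the inequality $|H|<dW$ implies that
\[
\frac{R+H^2}{m+1}\le \frac{m+d^2}{m+1}W^2=1+o_P(1).
\]
The same density bound shows that the expression in braces in \eqref{U} is at most $F(\rho,\gamma)+o(1)$. Taking infima gives $c(X,a)\ge U(\rho)-o(1)$.

\head{Appendix D: Proof of Theorem 3}

For (b), take the $u_i$ of Theorem 1(a) and $g=\e_{k+1}$, and apply \eqref{basic}. This also gives the lower bound in (a).

For the upper bound, take any sequence of designs and fix $\eta>0$. By Theorem 1(b), there are vectors $\mu_0$ at which $P(S_*>s(\lambda)+\eta)\to0$. Let $\mu=\mu_0+\tau g$, where $\tau$ is normal with mean 0 and variance $\sqrt m$, independent of $(\zeta,R)$. Adding $\tau g$ to $Z$ changes each $S_K$ by at most $|\tau|/\sqrt m=o_P(1)$. So $S_*\le s(\lambda)+2\eta$ with probability tending to 1 under this random $\mu$.

Given $(Z,R)$, the parameter $\theta=g^T\mu_0+\tau$ is normal with variance $(1+m^{-1/2})^{-1}$. For adjusted $R^2$, the interval $I(\tilde K)$ is a function of $(Z,R)$, and by \eqref{IK} its half-length is at most $t(m)S_*$. Among intervals of a given length, the one centred at the mean has the largest normal probability. Averaging over $\tau$, we obtain
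\[
c(X,a)\ \le\ E\,h\Big(t(m)S_*\sqrt{1+m^{-1/2}}\Big)\ \le\ h\big(z(s(\lambda)+2\eta)\big)+o(1).
\]
Since $h$ is Lipschitz and $\eta$ is arbitrary, (a) follows.

\head{Appendix E: Proof of Theorem 4}

\lab{Part 1}Put $x=(m/k)^{2/3}/64$. As $V_K$ is noncentral $\chi^2_{|K|}$, we have $E\,e^{-V_K/(2x)}\le(1+1/x)^{-|K|/2}\le x^{|K|/2}$. Markov's inequality gives
\begin{align*}
P\big(x|K|-V_K\ge m/4\text{ for some }K\big)
&\le e^{-m/(8x)}\big(1+\sqrt{ex}\big)^k\\
&\le\exp\big(-(8-\sqrt e/8)\,m^{1/3}k^{2/3}\big)\le e^{-7}.
\end{align*}
If $R\ge m/2$ and $S_K^2\le x$, then $x|K|-V_K\ge m/2-xm\ge m/4$. By the Paley--Zygmund inequality, $P(R\ge m/2)\ge1/12$. So $P(S_*^2>x)\ge1/12-e^{-7}>1/13$. By \eqref{basic} and the concavity of $h$ on $[0,\infty)$, (a) holds with $c_1=h(z/8)/13$.

\lab{Part 2}Let $N$ be the largest odd integer not exceeding $(k/m)^{1/3}$, so that $N\ge(k/m)^{1/3}/3$. Form $B=mN^2$ disjoint blocks of $N$ optional regressors. We take $g=\e_{k+1}$ and the $u_i$ in the span of $\e_1,\dots,\e_k$. For Methods 2 and 3, the coverage probability is then at most $E\,h(t(1)S_{\tilde K})$. In each of the two examples below we obtain
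\begin{equation}\label{blocks}\tag{E.1}
S_{\tilde K}^2\le\frac{R+\sum_{\nu=1}^BT_\nu^2}{m+B},\qquad\text{where } ET_\nu^2\le\frac{6\pi^2}{N^2}.
\end{equation}
The fraction has mean at most $(1+6\pi^2)/N^2\le64/N^2$. Since $h(x)\le x$ for $x\ge0$, this gives (b) with $c_2=24\,t(1)$.

For adjusted $R^2$, take $u_i=\e_i$ and $\mu=0$. Let $T_\nu$ be the smallest $|Z_i|$ in block $\nu$. By log-concavity, $1-h(x)\le\exp(-x\sqrt{2/\pi})$, and so $ET_\nu^2\le\pi/N^2$. Comparing $\tilde K$ with the set of these $B$ minimizing indices gives \eqref{blocks}.

For $C_P$, label the members of block $\nu$, and the matching basis vectors, by $(\nu,i)$ with $|i|<N/2$. Put $u_{\nu,0}=\e_{\nu,0}$ and $u_{\nu,i}=\e_{\nu,0}+\delta\,\e_{\nu,i}$ for $i\neq0$. Choose $\mu$ so that $u_{\nu,i}^T\mu=\tan(\pi i/N)$. For an index $l$ outside the blocks, put $u_l=\e_l$ and $\mu_l=1/\delta$.

Let $\delta\to0$ with $(\zeta,R)$ fixed. Then $V_K\to\infty$ if $K$ contains an index outside the blocks. The same holds if $K$ contains two indices from one block, as is seen by projecting $Z$ onto the difference of their vectors. For all other $K$,
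\[
V_K\to\sum_{(\nu,i)\in K}\big(\zeta_{\nu,0}+\tan(\pi i/N)\big)^2 .
\]
Let $T_\nu=\min_i|\zeta_{\nu,0}+\tan(\pi i/N)|$. Rounding $\arctan\zeta_{\nu,0}$ towards zero to a multiple of $\pi/N$ shows that $T_\nu\le(1+\zeta_{\nu,0}^2)\pi/N$. Hence $ET_\nu^2\le6\pi^2/N^2$.

Almost surely, the limiting $C_P$ criterion has a unique minimizer. It deletes the minimizing member of each block with $T_\nu^2<2W^2$, and nothing else. The limit of $S_{\tilde K}^2$ is thus a weighted mean of $W^2$ and these $T_\nu^2$, and is less than $2W^2$. Including the remaining $T_\nu^2$, which are at least $2W^2$, can only increase this mean. So \eqref{blocks} holds in the limit. Since $1+6\pi^2<64$, bounded convergence gives the stated coverage bound for all sufficiently small $\delta>0$.

\head{References}

\rf BACHOC, F., LEEB, H., \& P\"OTSCHER, B.M. (2019). Valid confidence intervals for post-model-selection predictors. {\it Annals of Statistics} {\bf 47}, 1475--1504.

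\rf BRAKENSIEK, J., GOPI, S., \& MAKAM, V. (2023). Generic Reed--Solomon codes achieve list-decoding capacity. {\it Proceedings of the 55th ACM Symposium on Theory of Computing}. arXiv:2206.05256.

\rf COVER, T.M., \& THOMAS, J.A. (2006). {\it Elements of Information Theory}, 2nd edn. Hoboken NJ: Wiley.

\rf FOSTER, D.P., \& STINE, R.A. (2006). Honest confidence intervals for the error variance in stepwise regression. {\it Journal of Economic and Social Measurement} {\bf 31}, 89--102.

\rf FREEDMAN, D.A. (1983). A note on screening regression equations. {\it The American Statistician} {\bf 37}, 152--155.

\rf HONG, L., KUFFNER, T.A., \& MARTIN, R. (2018). On overfitting and post-selection uncertainty assessments. {\it Biometrika} {\bf 105}, 221--224.

\rf KABAILA, P., \& FARCHIONE, D. (2012). The minimum coverage probability of confidence intervals in regression after a preliminary $F$ test. {\it Journal of Statistical Planning and Inference} {\bf 142}, 956--964.

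\rf KABAILA, P., \& GIRI, K. (2009). Upper bounds on the minimum coverage probability of confidence intervals in regression after model selection. {\it Australian \& New Zealand Journal of Statistics} {\bf 51}, 271--287. Numbering follows arXiv:0711.0993.

\rf KABAILA, P., \& LEEB, H. (2006). On the large-sample minimal coverage probability of confidence intervals after model selection. {\it Journal of the American Statistical Association} {\bf 101}, 619--629.

\rf RENCHER, A.C., \& PUN, F.C. (1980). Inflation of $R^2$ in best subset regression. {\it Technometrics} {\bf 22}, 49--53.

\rf WHITELEY, W. (1989). A matroid on hypergraphs, with applications in scene analysis and geometry. {\it Discrete \& Computational Geometry} {\bf 4}, 75--95.

\end{document}
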